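# How Often Must a Learner Reverse Its Estimate of an LTL Satisfaction Probability?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Logically-Constrained Reinforcement Learning keeps a running estimate of the maximum probability that an unknown Markov Decision Process (MDP) satisfies a Linear Temporal Logic (LTL) property. We determine how steady such an estimate can be if it must converge on every MDP, with no known lower bound on the transition probabilities. A *reversal* is a move of the estimate from at most 1/4 to at least 3/4, or back. Consider $n$ states, $m\ge2$ actions and a surveillance property such as $\square\lozenge A\wedge\square\lozenge B\wedge\square\neg C$. For every convergent estimator there is one fixed MDP on which it makes $(1-o(1))(m-1)n^2$ reversals with probability arbitrarily close to one. An explicit estimator matches this bound with high probability, including the leading constant. We also classify all LTL properties. For a fixed property and large $n$, the optimal worst-case number of reversals is $0$, $1$, $2$, $\Theta(n)$ or $\Theta(mn^2)$, and the last case holds exactly outside the persistence class.

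## 1 Introduction

An MDP describes an agent whose actions have random outcomes, and an LTL formula describes a task that the agent should accomplish. When the MDP is unknown, Reinforcement Learning (RL) can search for a policy using sampled transitions. A user also wants to know whether the task can be accomplished at all.

Logically-Constrained RL (LCRL), due to Hasanbeig, Abate and Kroening [1], addresses this second question during learning. It counts the observed transitions and maintains an estimate of the maximum Probability of Satisfaction of the Property (PSP). The estimate starts at one and is meant to converge to the true value. As printed, the update can stall in non-accepting end components, a known difficulty of value iteration from above [2, 3]. Convergence can be restored, for example by solving the empirical MDP exactly.

We ask how much better any version of this component can be. No estimator can announce that it has converged, because a rare transition may still be unseen. One could still hope for an estimate that changes its verdict only a few times. We show that this depends sharply on the property, and that it is impossible for one of the benchmark properties of [1].

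**Contributions:** Let the MDP have $n$ states and $m\ge2$ actions, and require convergence for all transition probabilities.

1. For surveillance properties, the optimal worst-case number of reversals is $(m-1)n^2(1+O(n^{-1/4}))$ (Theorem 1). The whole transition table has $mn^2$ entries, so for large $m$ and $n$ almost every entry costs a reversal.
2. Every LTL property falls into one of five regimes: $0$, $1$, $2$, $\Theta(n)$ or $\Theta(mn^2)$ reversals (Theorem 2).
3. A learner that eventually outputs stationary policies satisfying $\square\lozenge A$ with positive probability, whenever these exist, can be forced to change its policy $(\frac12-o(1))(m-1)n^2$ times (Corollary 1).

The lower bounds allow randomisation, unlimited memory, sampling at arbitrary states and arbitrarily slow convergence. The hard MDP is fixed before learning begins. It depends on the estimator and may have very small transition probabilities. The upper bounds need only episodes from the initial state.

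**Related Work:** Alur et al. [4] showed that safety properties are not Probably Approximately Correct (PAC) learnable. Yang, Littman and Carbin [5] proved that an LTL property is PAC learnable exactly when it is decided within a bounded horizon. Their hard instances hide one rare transition. In our terms this forces one reversal, and we reuse that gadget. Finite-sample guarantees are possible with side information, such as a lower bound on the transition probabilities [2, 6].

Without side information, Le et al. [7] showed that optimal policies can be learned in the limit. Their reward machine reconsiders the end components whenever a new transition appears, which happens at most once per entry of the product's transition table. Palasamudram et al. [8] give a staged algorithm for reachability and analyse when its policies become optimal. To our knowledge, no earlier result on this problem gives a lower bound on reversals that grows with the MDP.

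Counting changes of verdict goes back to Putnam [9]. Kelly and Mayo-Wilson [10] force repeated flips in causal discovery through successively smaller perturbations, and Lemma 1 is their argument in our setting. Genin and Kelly [11] develop the underlying topology. Our perturbation estimates are variants of the simulation lemma [12] and of known continuity results [13]. The property classes and their loop characterisations come from [14–16]. The main new ingredients are Propositions 3 and 4, which determine asymptotically how often end components can change as transitions are added.

**Organization:** Section 2 fixes notation. Section 3 states the main results and explains the lower bounds. Section 4 presents the matching estimator, and Section 5 applies the results to properties from [1]. The proofs are in the Appendix.

## 2 Background

**Definition 1 (MDP).** A *frame* consists of a set $\mathcal S$ of $n$ states, actions $\mathcal A=\{0,\dots,m-1\}$ with $m\ge2$, an initial state $s_0$ and a labelling $L:\mathcal S\to2^{\mathcal{AP}}$. An MDP is a frame together with a transition function $P$, which assigns a distribution $P(\alpha,\cdot)$ on $\mathcal S$ to each *pair* $\alpha\in\mathcal S\times\mathcal A$.

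**Definition 2 (PSP).** The trace of a path $s_0s_1s_2\dots$ is $L(s_1)L(s_2)\dots$. We write $V_\varphi(P)$, or $V(P)$, for the supremum over all history-dependent policies of the probability that the trace satisfies $\varphi$.

This follows the product construction of [1]. The product with an automaton starts in $(s_0,q_0)$, and the automaton reads the label of each state entered.

**Definition 3 (End Component).** The *support* of $P$ is the set of *edges* $\alpha\to s'$ with $P(\alpha,s')>0$. For a set $\Gamma$ of pairs, let $\mathcal S(\Gamma)$ be the set of their states. We call $\Gamma$ *closed* if all edges from $\Gamma$ end in $\mathcal S(\Gamma)$. An End Component (EC) is a nonempty closed set whose edges make $\mathcal S(\Gamma)$ strongly connected.

**Proposition 1 (From [17, Ch. 10]).** *In a finite MDP, under any policy, the pairs played infinitely often almost surely form an EC. For a condition on the set of states visited infinitely often, the maximum probability equals the maximum probability of reaching an EC whose state set meets the condition. Maximum and minimum reachability probabilities are attained by stationary deterministic policies.*

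**Definition 4 (Property Classes [16]).** An $\omega$-regular property is a *safety* property if it is topologically closed, and a *guarantee* property if it is open. It is a *simple obligation* if it is the union of a safety and a guarantee property. It is a *persistence* property if a deterministic co-Büchi automaton recognises it.

Examples are $\square A$, $\lozenge A$, $\square A\vee\lozenge B$ and $\lozenge\square A$, respectively. Every simple obligation is a persistence property.

Every LTL property has a complete deterministic Muller automaton in which all states are reachable. A *loop* is the set of states on a nonempty closed walk of this automaton. Each loop is either accepting or rejecting.

**Proposition 2 (From [14]).** *A guarantee property is recognised by a deterministic automaton that must visit a given set of states, and a safety property by one that must avoid a given set. A property is a persistence property if and only if no accepting loop of its Muller automaton contains a rejecting loop.*

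## 3 Forced Reversals

**Definition 5 (Estimator).** An estimator knows the frame and $\varphi$, but not $P$. In round $t$ it chooses a pair $\alpha$, receives a fresh sample from $P(\alpha,\cdot)$ and outputs $\hat V_t\in[0,1]$. Its choices may be randomised and may depend on the whole history. It is *consistent* if $\hat V_t\to V(P)$ in probability for every $P$ on the frame.

**Definition 6 (Reversal).** A value is *low* if it is at most $1/4$ and *high* if it is at least $3/4$. An estimator makes at least $K$ reversals if its outputs in some rounds $t_0<\dots<t_K$ alternate between low and high.

Let $\mathrm{Rev}_\varphi(n,m)$ be the least $K$ with the following property. For every frame with $n$ states and $m$ actions and every $\delta>0$, there is a consistent estimator that, for every $P$, makes at most $K$ reversals with probability at least $1-\delta$.

**Problem 1.** Determine $\mathrm{Rev}_\varphi(n,m)$.

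**Definition 7 (Surveillance Property).** A surveillance property is a formula
$$\square\theta_0\wedge\square\lozenge\theta_1\wedge\dots\wedge\square\lozenge\theta_f,$$
with all $\theta_i$ propositional, that is satisfiable and not equivalent to $\square\theta_0$.

**Theorem 1.** *For every surveillance property $\varphi$ there is a constant $C$ such that, for all $n$ and all $m\ge2$,*
$$(m-1)\bigl(n^2-Cn^{7/4}\bigr)\ \le\ \mathrm{Rev}_\varphi(n,m)\ \le\ (m-1)n^2+\sqrt{2m}\,n^{3/2}.$$

**Theorem 2.** *Let $\varphi$ be an LTL property. The following holds for all $m\ge2$ and all sufficiently large $n$. The threshold on $n$ and the implied constants depend only on $\varphi$.*

| Case | Class of $\varphi$ | $\mathrm{Rev}_\varphi(n,m)$ |
|---|---|---|
| 1 | both safety and guarantee | $0$ |
| 2 | exactly one of safety and guarantee | $1$ |
| 3 | any other simple obligation | $2$ |
| 4 | any other persistence property | $\Theta(n)$ |
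| 5 | not a persistence property | $\Theta(mn^2)$ |

*Moreover, $\mathrm{Rev}_\varphi(n,m)\le mn(n-1)$ for every $\varphi$ and $n$.*

Thus no formula is worse than $\square\lozenge A$ by more than a factor $m/(m-1)+o(1)$. The exact value in case 3 uses the fact that the high threshold is more than twice the low one.

The lower bounds reduce to a question about supports.

**Definition 8 (Alternating Chain).** Supports $E_0\subseteq\dots\subseteq E_K$ on one frame form an alternating chain of length $K$ if every $P$ with support $E_i$ has value $b_i$, where $b_0,\dots,b_K$ alternate between $0$ and $1$.

**Lemma 1 (After [10]).** *Let $E_0\subseteq\dots\subseteq E_K$ be supports and $B_0,\dots,B_K$ sets of outputs. Suppose that whenever $P$ has support $E_i$, the output of a sampling algorithm lies in $B_i$ with probability tending to one. Then for every $\delta>0$ there are a transition function $P$ and rounds $t_0<\dots<t_K$ such that, with probability at least $1-\delta$, the output in round $t_i$ lies in $B_i$ for all $i$.*

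Given an alternating chain, take $B_i=[b_i-\delta,b_i+\delta]$ with $\delta\le1/4$. This gives $\mathrm{Rev}_\varphi\ge K$. It also shows that the forced reversals run from arbitrarily near $0$ to arbitrarily near $1$.

**Proposition 3.** *There is a constant $C_1$ such that, for all $k,m\ge2$, the objective of visiting one state $g\ne s_0$ infinitely often has an alternating chain of length $4(m-1)(k^8-k^7)-1$ on at most $2k^4+C_1k^3$ states.*

The construction proceeds in phases. In each phase one state is a *door* to $g$ and another is a *trap*. Giving a pair an edge to the door raises the value to one. Giving the same pair an edge to the trap lowers it to zero. After almost $(m-1)n$ pairs have been used, the door is shut and the trap is made harmless, so the pairs can be used again.

The difficulty is that edges can only be added. To reach the constant $m-1$, almost every state must serve as a door or a trap and must also supply $m-1$ usable pairs in almost every phase. Only $o(n)$ states remain for controlling the phases.

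In [1], a policy is called *satisfying* if it satisfies the property with positive probability. The same chain limits how steadily one can learn such a policy.

**Corollary 1.** *Let $\varphi=\square\lozenge A$. There is a constant $C$ such that, for all $n$ and $m\ge2$, some frame has the following property. Suppose a learner outputs stationary policies on $\mathcal S$, possibly randomised, and that its output is satisfying with probability tending to one whenever $V(P)>0$. Then for every $\delta>0$ there is a $P$ on which it changes its output at least $\frac12(m-1)(n^2-Cn^{7/4})$ times with probability at least $1-\delta$.*

## 4 Estimating the Probability with Few Reversals

The matching estimator uses transition counts $\psi$ and $\Psi$ as in [1]. It replaces its output only when the sampling error is small compared with the rarest transition seen so far.

Fix a deterministic Muller automaton for $\varphi$. Where they exist, also fix a deterministic co-Büchi automaton, and the automata of Proposition 2 for $\varphi$ or for its safety and guarantee parts. Let $Q\ge2$ bound their numbers of states. For $\delta\in(0,1)$ put
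$$N=nQ,\qquad c(\ell)=n\sqrt{\frac{\ln(4mn^2\ell^2/\delta)}{2\ell}}.$$

**Algorithm 1 (Guarded PSP Estimation).** Start with output $1/2$, all counts zero and $D=\{s_0\}$. Play uniformly random actions, restarting at $s_0$ after every $n$ steps. After each transition $\alpha\to s'$:

1. Increment $\psi(\alpha,s')$ and $\Psi(\alpha)$, and add $s'$ to $D$.
2. Let $\ell$ be the minimum of $\Psi$ on $D\times\mathcal A$. If $\ell\ge1$, let $\bar P=\psi/\Psi$ on $D\times\mathcal A$ and let $p$ be its least positive entry.
3. If $\ell\ge1$ and $c(\ell)\le p^N/(10N)$, *publish* $\bar P$ by outputting $V(\bar P)$. Otherwise repeat the previous output.

With high probability, each reversal of this algorithm on a surveillance property requires a change in the family of ECs. The next result bounds the number of such changes.

**Proposition 4.** *Along any increasing sequence of supports on $n$ states and $m$ actions, the family of ECs changes at most $(m-1)n^2+\sqrt{2m}\,n^{3/2}$ times.*

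**Proposition 5.** *For every $P$, the output of Algorithm 1 converges to $V(P)$ almost surely. With probability at least $1-\delta$, its number of reversals obeys the applicable upper bounds of Theorems 1 and 2. For persistence properties the bound is $2N+1$.*

## 5 Case Studies

**The comparison experiment** of [1] uses $\square\lozenge A\wedge\square\lozenge B\wedge\square\neg C$. This is a surveillance property, so its optimal number of reversals is asymptotic to $(m-1)n^2$.

**The grid-world experiments** of [1] include the properties
$$\lozenge\square t\qquad\text{and}\qquad\lozenge t\wedge\square(t\to\square t)\wedge\square(u\to\square u).$$
Both are persistence properties, and neither is a simple obligation. To see the latter, note that each accepted word $\emptyset^i\{t\}^\omega$ is a limit of rejected words, so it would have to lie in the safety part. That part would then contain the rejected limit $\emptyset^\omega$. Both properties therefore need $\Theta(n)$ reversals, however many actions there are.

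These are worst-case statements about the properties. They do not predict the behaviour on the particular grids of [1].

## 6 Conclusion

We have found the worst-case number of reversals of a consistent PSP estimate, up to constant factors for every LTL property and with the leading constant for surveillance properties. Outside the persistence class, it is proportional to the size of the full transition table. Open questions include the leading constant for other non-persistence properties, the second-order term in Theorem 1, and whether the factor $\frac12$ in Corollary 1 can be raised.

## Appendix 1

**Lemma 1.** Under the stated convergence assumption, one MDP drives the output through $B_0,\dots,B_K$ with probability at least $1-\delta$.

*Proof.* We construct $P_i$ with support $E_i$ and rounds $t_0<\dots<t_i$ such that
$$\Pr\nolimits_{P_i}(\text{the output in round }t_j\text{ is not in }B_j)<\frac{\delta}{K+1}\quad\text{for all }j\le i.\tag{1}$$
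Take any $P_0$ with support $E_0$ and a sufficiently large $t_0$.

Given $P_i$, let $U$ have support $E_{i+1}$ and put $P_{i+1}=(1-\epsilon)P_i+\epsilon U$ with $\epsilon>0$. Its support is $E_{i+1}$. The first $t_i$ rounds under $P_i$ and $P_{i+1}$ can be coupled to agree with probability at least $1-\epsilon t_i$. Hence the strict inequalities (1) persist for small $\epsilon$. Fix such an $\epsilon$, and use the assumption to choose $t_{i+1}>t_i$.

A union bound under $P_K$ completes the proof. ∎

## Appendix 2

**Proposition 3.** Visiting $g$ infinitely often has an alternating chain of length $4(m-1)(k^8-k^7)-1$ on $2k^4+O(k^3)$ states.

*Proof.* We call the actions $1,\dots,m-1$ *working* actions.

**Step 1: Switches.** A *switch* is a set of states with one *entry* state and one external *exit* state. Edges from outside lead only to the entry, and edges leaving the set lead only to the exit. The switch is *on* if some policy reaches the exit from the entry almost surely. Otherwise it is *off*.

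We claim that any on/off schedule with at most $b\ge1$ changes can be realised by adding edges inside a switch with $O(\sqrt b)$ states, whatever the positive probabilities are.

Take states $u_i,v_i,w_i$ for $1\le i\le r$ and a state $\bot$. The entry is $u_1$, and all working actions behave like action 1. Initially, $\bot$ and all $w_i$ are absorbing, and the other edges are
$$(u_i,0)\to u_{i+1},\qquad(u_i,1)\to u_1,\qquad(v_i,0)\to u_1,\qquad(v_i,1)\to\text{exit},$$
where $u_{r+1}=u_1$. The switch is off. For $j=1,\dots,r$ do the following:

- For $i=1,\dots,r$, first add $(u_i,1)\to v_j$ and then add $(u_i,1)\to w_j$.
- Afterwards add $(v_j,1)\to\bot$, and give every action of $w_j$ an edge to $u_1$.

Just after adding $(u_i,1)\to v_j$, the switch is on. Play 1 at $u_i$ and $v_j$, and 0 elsewhere. The successors of $(u_i,1)$ are $u_1$, $v_1,\dots,v_j$ and $w_1,\dots,w_{j-1}$. Of these, $v_j$ leads to the exit and the others lead back to $u_i$ almost surely.

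Just after adding $(u_i,1)\to w_j$, the switch is off. Reaching the exit requires some pair $(v_{j'},1)$. For $j'<j$ this pair has an edge to $\bot$. For $j'>j$ the state $v_{j'}$ is unreachable. Finally, every pair with an edge to $v_j$ has an edge to the absorbing state $w_j$.

So $3r+1$ states give $2r^2$ changes. Starting at the first or second support gives either initial status. This proves the claim.

**Step 2: The states.** Order $J=[k]\times[k^2]\times[k]$ lexicographically. An index $j=(e,x,y)$ has *epoch* $e$, *row* $\rho(j)=(e,x)$ and *column* $\kappa(j)=(e,y)$. There are $k^3$ rows and $k^2$ columns. The MDP has:

- hubs $h_1,\dots,h_k$, with $h=h_1=s_0$, and the goal $g$;
- for each $j\in J$, two *workers*, the door $d_j$ and the trap $z_j$;
- for each row $\rho$, a gate state $G_\rho$ and switches $X_\rho,X'_\rho$;
- for each column $\kappa$, switches $Y_\kappa,Y'_\kappa$.

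Each $X'_\rho$ has exit $g$. All other switches have exit $h$. Outside the switches, the initial edges are as follows, where a switch name stands for its entry.

| State | Successor under action 0 | Successors under each working action |
|---|---|---|
| $h_e$ | $h_{e+1}$ (cyclically) | all workers of epoch $e$ |
| $g$ | $h$ | $h$ |
| $G_\rho$ | $h$ | $X'_\rho$ |
| $d_j$ | $h$ | $G_{\rho(j)}$ and $Y'_{\kappa(j)}$ |
| $z_j$ | $X_{\rho(j)}$ | $Y_{\kappa(j)}$ |

**Step 3: The chain.** There is one phase for each $j\in J$, in order. Let $j$ have epoch $e$, row $\rho$ and column $\kappa$. At the start of phase $j$, set the switches so that:

- among the $X$-switches, only $X_\rho$ is off;
- among the $Y$-switches, only $Y_\kappa$ is off;
- among the $X'$-switches, only $X'_\rho$ is on;
- $Y'_{\kappa'}$ is off exactly when $\kappa'$ belongs to epoch $e$ and $\kappa'\ne\kappa$.

Over all phases, a row switch changes at most twice and a column switch at most $2k^2+2$ times. By Step 1, the switches need $k^3\cdot O(1)+k^2\cdot O(k)$ states. The total is therefore $2k^4+O(k^3)$, independently of $m$.

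A pair is *active* in phase $j$ if it consists of a worker outside epoch $e$ and a working action. For each active pair $\alpha$ in turn:

- (i) add $\alpha\to d_j$ and record the support;
- (ii) add $\alpha\to z_j$ and record the support.

There are $k^4$ phases, each with $2(m-1)(k^4-k^3)$ active pairs. We thus record $4(m-1)(k^8-k^7)$ increasing supports. It remains to compute their values.

**Step 4: The value after (i) is one.** Let $\alpha=(s,a)$, with $s$ in epoch $e'\ne e$. Consider this stationary policy:

- at $s$, play $a$;
- at $h_{e'}$, $d_j$, $G_\rho$ and the traps $z_i$ of row $\rho$ with $i<j$, play 1;
- in a switch that is on, follow the exiting policy of Step 1;
- elsewhere, play 0.

Let $U$ consist of the hubs, $g$, the gates, the workers outside epoch $e$, the workers of index less than $j$, the door $d_j$, and the switch states that the policy can visit between the entry and the exit of a switch that is on.

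We check that the policy never leaves $U$. This is immediate at hubs, gates, switch states and $g$. A door playing 0 moves to $h$. A trap in $U$ playing 0 is outside row $\rho$, so it enters an $X$-switch that is on.

The remaining workers are $s$, $d_j$ and the earlier traps of row $\rho$. Their initial edges lead to a column switch and possibly a gate. That switch is on in each case:

- for $s$, because its column is outside epoch $e$;
- for $d_j$, because $Y'_\kappa$ is on;
- for an earlier trap of row $\rho$, because its column differs from $\kappa$.

The added edges of the pairs played at these workers lead to $d_j$ or to workers of index less than $j$. Indeed, $\alpha$ has no edge to $z_j$ yet, and workers of epoch $e$ have no active pairs. So the policy stays in $U$.

Every worker in $U$ can move to $h$ or to a switch that is on and exits to $h$. It follows that $h$ is reachable from every state of $U$ under the policy, so $h$ is visited infinitely often almost surely. From $h$, the policy reaches $g$ with positive probability through $h_{e'},s,d_j,G_\rho,X'_\rho$. Hence $g$ is visited infinitely often almost surely.

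**Step 5: The value after (ii) is zero.** We show that throughout phase $j$,
$$\text{every EC whose states include }g\text{ includes }d_j\text{ and excludes }z_j.\tag{2}$$
Let $\Gamma$ be such an EC. It includes $h$. If it includes a state of a switch, it includes the entry, since that state is reachable from $h$ within $\Gamma$. The switch must then be on, because playing the pairs of $\Gamma$ uniformly leads from the entry to $h$ almost surely.

Every action of $z_j$ has an edge to a switch that is off, so $\Gamma$ excludes $z_j$.

Now follow a path in $\Gamma$ from $h$ to $g$. It passes through an $X'$-switch that is on, hence through $X'_\rho$ and $G_\rho$. Edges into $G_\rho$ come only from the working actions of doors in row $\rho$. Except at $d_j$, these actions also have an edge to a $Y'$-switch that is off. So $\Gamma$ includes $d_j$, which proves (2).

After (ii), every pair with an edge to $d_j$ also has an edge to $z_j$. This includes the working pairs of $h_e$. By (2), no EC includes $g$, and the value is zero by Proposition 1. ∎

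**Choice of $k$.** Given $n$ and a constant $f$, take the largest $k$ with $2k^4+C_1k^3+f\le n$. Pad the frame to $n$ states with unreachable absorbing states. Then $n=2k^4+O(k^3)$, so
$$4(k^8-k^7)=n^2-O(n^{7/4}).\tag{3}$$
If no $k\ge2$ is available, then $n$ is bounded, and the lower bounds of Theorem 1 and Corollary 1 are vacuous for large enough $C$.

**Corollary 1.** Learning stationary satisfying policies for $\square\lozenge A$ can require $\frac12(m-1)(n^2-Cn^{7/4})$ policy changes.

*Proof.* Label only $g$ with $A$. Let $E\subseteq E'$ be consecutive supports of type (i) in one phase $j$, and let $\alpha$ be the pair being processed at $E$.

Suppose a stationary policy is satisfying for $E$. Then $g$ is recurrent under it, and the pairs played in the recurrent class of $g$ form an EC. By (2), this EC contains a pair with an edge to $d_j$ and none to $z_j$. The only such pair is $\alpha$.

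So from $g$ the policy plays $\alpha$ with positive probability. This remains true for $E'$, where $\alpha$ has an edge to $z_j$. By (2), $g$ cannot be recurrent for $E'$. No stationary policy is therefore satisfying for both supports.

Whether a stationary policy is satisfying depends on $P$ only through its support. Apply Lemma 1 to the supports of type (i), with $B_i$ the set of satisfying policies. This forces $k^4\bigl(2(m-1)(k^4-k^3)-1\bigr)$ changes, and (3) gives the bound. ∎

## Appendix 3

**Proposition 4.** Along increasing supports, the family of ECs changes at most $(m-1)n^2+\sqrt{2m}\,n^{3/2}$ times.

*Proof.* Refining the sequence cannot reduce the number of changes, so assume that edges are inserted one at a time. Call an insertion *effective* if it changes the family of ECs.

**Witnesses.** We claim that just before an effective insertion $\alpha\to z$, some EC $\Gamma$ has $\alpha\in\Gamma$ and $z\notin\mathcal S(\Gamma)$.

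If an EC is destroyed, it has ceased to be closed, and it is such a witness.

Otherwise a new EC $\Gamma'$ is created. It contains $\alpha=(v,a)$ and was already closed. Every state of $\Gamma'$ could already reach $v$ within $\Gamma'$, because a shortest path to $v$ uses no edge out of $v$. Let $R$ be the set of states reachable from $v$ within $\Gamma'$ before the insertion. The pairs of $\Gamma'$ at states of $R$ formed an EC $\Gamma$ containing $\alpha$. If $z\in R$, then $\Gamma$ stays closed after the insertion, which forces $\Gamma=\Gamma'$. This is impossible because $\Gamma'$ is new. So $z\notin R$, and $\Gamma$ is a witness.

**A potential for each target.** For a state $z$, let $B_z$ be the union of all closed sets that have no pair at $z$. It is closed, and it can only shrink as edges are inserted. Let $\deg_z(s)$ be the number of pairs of $B_z$ at $s$, and put
$$\Phi_z=\sum_{s\in\mathcal S}\max\{\deg_z(s)-1,\,0\}.$$
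Each summand is non-increasing, and $0\le\Phi_z\le(m-1)n$. So at most $(m-1)n^2$ insertions $\alpha\to z$ decrease the potential $\Phi_z$ of their own target. Call the other effective insertions *exceptional*.

**Exceptional insertions.** Let $\alpha\to z$ be exceptional, with witness $\Gamma$. Before the insertion, $\Gamma\subseteq B_z$. Since $\Phi_z$ does not change, any state that loses a pair of $B_z$ had only that pair, and so leaves $\mathcal S(B_z)$.

The pair $\alpha$ leaves $B_z$, so its state leaves $\mathcal S(B_z)$. Whenever a state leaves, every pair of $\Gamma$ with an edge to it leaves, and so does the state of that pair. By strong connectivity, all of $\mathcal S(\Gamma)$ leaves $\mathcal S(B_z)$.

Give this insertion a weight equal to the number of successors of $\alpha$ just before it. The weight is at most $|\mathcal S(\Gamma)|$. Each state leaves each $\mathcal S(B_z)$ at most once, so the total weight of all exceptional insertions is at most $n^2$.

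If a pair $\alpha$ has $x_\alpha$ exceptional insertions, their weights are distinct positive integers and sum to at least $x_\alpha^2/2$. Hence $\sum_\alpha x_\alpha^2\le2n^2$. By the Cauchy–Schwarz inequality,
$$\sum_\alpha x_\alpha\le\sqrt{mn\cdot2n^2}=\sqrt{2m}\,n^{3/2}.\qquad∎$$

## Appendix 4

We first prove two perturbation lemmas. Distances between distributions are in total variation.

**Lemma 2.** *Let $H,H'$ be Markov chains on one finite set, with the same initial state. Let $D$ be a set of at most $N$ states that contains the initial state and that $H$ cannot leave. Suppose that on $D$ the positive entries of $H$ are at least $p$, and corresponding rows of $H$ and $H'$ are within $\epsilon$. Then for every set $T$,*
$$\Pr\nolimits_{H'}(\lozenge T)\ge\Pr\nolimits_H(\lozenge T)-\epsilon Np^{-N}.$$

*Proof.* Let $\tau$ be the first time that $H$ is in $T$ or in a state from which it cannot reach $T$. From any state of $D$, this happens within $N$ steps with probability at least $p^N$. So $\mathbb E\tau\le Np^{-N}$. Couple the chains so that, while they agree, they separate with probability at most $\epsilon$ per step. They separate by time $\tau$ with probability at most $\epsilon\,\mathbb E\tau$. ∎

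Say that $P'$ is *$\eta$-near* $P$ if there is a set $D\ni s_0$ that $P$ cannot leave, such that corresponding rows on $D\times\mathcal A$ are within $\eta p^N/N$. Here $p$ is the least positive entry of $P$ on $D\times\mathcal A$.

For a persistence property, consider the product with its co-Büchi automaton. Let $W(P)$ be the largest set of non-rejecting product states in which every state has an action whose successors all lie in the set. This set can only shrink as the support grows.

**Lemma 3.** *Let $P'$ be $\eta$-near $P$. The following hold for the properties whose automata were fixed in Section 4.*

- *(a) For a guarantee property, $V(P')\ge V(P)-\eta$. For a safety property, $V(P')\le V(P)+\eta$.*
- *(b) For a persistence property with $W(P')=W(P)$, we have $V(P')\ge V(P)-\eta$.*
- *(c) We have $|V(P')-V(P)|\le\eta$ if the supports agree. For a surveillance property it suffices that the families of ECs agree.*

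*Proof.* Under any stationary deterministic policy on a product, Lemma 2 applies with error at most $\eta$.

(a) For a guarantee property, apply it to the target set under a policy optimal for $P$. For a safety property, apply it to the forbidden set under a policy optimal for $P'$.

(b) Every accepting EC lies in $W$, and from $W$ the property can be ensured. So both values are maximum probabilities of reaching $W$. Argue as for a guarantee property.

(c) For a general property, use the product with the Muller automaton. For a surveillance property, instead add a fresh initial copy of $s_0$ with no incoming edges, and make the original states that violate $\theta_0$ absorbing. This MDP has $n+1\le N$ states. Its ECs are the original ECs whose states all satisfy $\theta_0$, together with fixed ECs at the absorbing states.

In both cases acceptance depends only on the states visited infinitely often, and the MDPs obtained from $P$ and $P'$ have the same ECs. Both values are therefore maximum probabilities of reaching the same set $T$. As in (a), $V(P')\ge V(P)-\eta$.

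For the other direction, make $T$ absorbing and fix a stationary deterministic policy that is optimal for reaching $T$ under $P'$. Its recurrent classes outside $T$ are the state sets of the ECs that avoid $T$ and use only its actions. Their union $Z$ is thus the same under $P$ and $P'$. In both chains, $\Pr(\lozenge T)=1-\Pr(\lozenge Z)$. Lemma 2 applied to $Z$ gives $V(P')\le V(P)+\eta$. ∎

**Proposition 5.** Algorithm 1 converges almost surely, and meets the stated reversal bounds with probability at least $1-\delta$.

*Proof.* **Convergence.** Almost surely, every pair at a reachable state is sampled infinitely often. Then $D$ is eventually the reachable set, and on this set $\bar P$ eventually has the true support and converges to $P$. So $p$ has a positive limit while $c(\ell)\to0$, and the algorithm publishes in all sufficiently late rounds. Extend $\bar P$ by the true rows at unreachable states. For every $\eta>0$ it is eventually $\eta$-near $P$, and Lemma 3(c) gives convergence.

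**The good event.** The successive samples of each pair can be regarded as an independent sequence drawn in advance. Consider the event that, for all $\alpha$, $s'$ and $\ell\ge1$, the frequency of $s'$ among the first $\ell$ samples of $\alpha$ is within $c(\ell)/n$ of $P(\alpha,s')$. By Hoeffding's inequality, it fails with probability at most
$$\sum_{\ell\ge1}mn^2\cdot\frac{2\delta}{4mn^2\ell^2}<\delta.$$
Assume that it holds. The function $c$ is decreasing, since $4mn^2/\delta>e^2$. So two empirical rows of the same pair, each based on at least $\ell$ samples, are within $c(\ell)$.

Let $P_1,P_2,\dots$ be the published models. For the analysis, extend each to all of $\mathcal S$. At a state where $P_i$ is undefined, use the rows of the first published model defined there, or self-loops if there is none. This leaves the values unchanged and makes the supports increasing. By the publication test,
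$$P_j\text{ is }\tfrac1{10}\text{-near }P_i\quad\text{whenever }i<j.$$

**Counting reversals.** The initial output is neither low nor high, so every reversal takes place between published values.

For a guarantee property, Lemma 3(a) excludes a high value followed later by a low one. For a safety property it excludes the opposite order. This gives the bounds $0$ and $1$.

Let $\varphi$ be the union of a safety property $F$ and a guarantee property $G$. Then $\max(V_F,V_G)\le V_\varphi\le V_F+V_G$. If $i<j<l$ and both $V_\varphi(P_i)$ and $V_\varphi(P_l)$ are low, Lemma 3(a) gives
$$V_\varphi(P_j)\le\bigl(V_F(P_i)+\tfrac1{10}\bigr)+\bigl(V_G(P_l)+\tfrac1{10}\bigr)\le\tfrac7{10}<\tfrac34.$$
So the pattern low, high, low does not occur, and there are at most two reversals.

For a persistence property, each downward reversal strictly shrinks $W$, by Lemma 3(b). There are at most $N$ of these, and hence at most $2N+1$ reversals.

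For any property, each reversal strictly enlarges the support, by Lemma 3(c). A support has between $mn$ and $mn^2$ edges, so there are at most $mn(n-1)$ reversals.

For a surveillance property, each reversal changes the family of ECs, again by Lemma 3(c). Proposition 4 gives the bound. ∎

## Appendix 5

Proposition 5 supplies all the upper bounds. By Lemma 1, it remains to construct alternating chains.

We allow a state other than $s_0$ to carry a nonempty *word* as its label. Such a state abbreviates a path with one state per letter. Incoming edges go to the first state, outgoing edges leave the last, and all actions elsewhere move one step along the path. Frames are padded with unreachable absorbing states.

**Theorem 1 (lower bound).** For a surveillance property, $\mathrm{Rev}_\varphi(n,m)\ge(m-1)(n^2-Cn^{7/4})$.

*Proof.* Since $\varphi$ is satisfiable, there are letters $y_i\models\theta_0\wedge\theta_i$ for $1\le i\le f$. Since $\varphi$ is not equivalent to $\square\theta_0$, some letter $x$ satisfies $\theta_0$ and violates one of $\theta_1,\dots,\theta_f$.

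In Proposition 3, label $g$ with $y_1\cdots y_f$ and all other states with $x$. This adds $f-1$ states. A trace satisfies $\varphi$ exactly when $g$ is visited infinitely often. The bound follows from (3). ∎

**Theorem 2 (lower bounds).** Cases 2, 3, 4 and 5 have alternating chains of lengths $1$, $2$, $\Omega(n)$ and $\Omega(mn^2)$.

*Proof.* We first extract the required loops from the Muller automaton, following [14, 15]. Let $G$ be the set of words whose run reaches a state from which no rejecting loop is reachable. Let $F$ be the set of words whose run never visits a state reachable from a rejecting loop. Then $G$ is a guarantee property, $F$ is a safety property, and both are contained in $\varphi$.

Consider an accepted word and the loop that its run visits infinitely often. If the word is outside $G$, this loop can reach a rejecting loop. If the word is outside $F$, this loop is reachable from a rejecting loop. We obtain the following sequences of loops, each reachable from the previous one:

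- accepting, rejecting, if $\varphi$ is not a guarantee property;
- rejecting, accepting, if $\varphi$ is not a safety property;
- rejecting, accepting, rejecting, if $\varphi$ is not a simple obligation.

*Case 2.* Take two loops of opposite status, the second reachable from the first. Choose words $u,x,v,y$ such that $u$ leads to the first loop, $x$ is a closed walk covering exactly that loop, $v$ leads on to the second loop, and $y$ is a closed walk covering exactly the second. Write $[w]$ for a state labelled $w$. As in [5], use the gadget
$$[ux]\to[x]\circlearrowleft\qquad\qquad[vy]\to[y]\circlearrowleft$$
with all actions alike, and let $s_0$ lead to $[ux]$. The trace is $ux^\omega$.

To *flip* the gadget, give every action of $[x]$ an edge to $[vy]$. The trace is then almost surely of the form $ux^ivy^\omega$, which has the opposite status. This is a chain of length one.

*Case 3.* Both orders of loops exist. Let action 0 at $s_0$ lead to an initially accepting gadget, and the other actions to an initially rejecting one. Flip the first gadget and then the second. The values are $1,0,1$.

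*Case 4.* Choose words $u,x,v,y,w,z$ in the same way for the three loops. Let $s_0$ lead through $[ux]$ to a cycle of $r$ states $c_1,\dots,c_r$, each labelled $x$. Action 0 moves around the cycle, and the other actions are self-loops. For each $i$, add a separate copy of
$$[vy]\to[y]\circlearrowleft\qquad\qquad[wz]\to[z]\circlearrowleft.$$
Initially the value is zero. For $i=1,\dots,r$, first give $(c_i,1)$ an edge to $[vy]$ in copy $i$, and then flip that copy.

After the first change the value is one, by moving to $c_i$ and repeating action 1. After the second it is zero, because almost every trace is $ux^\omega$ or of the form $ux^avy^bwz^\omega$. This is a chain of length $2r$ on $O(r)$ states.

*Case 5.* By Proposition 2, some accepting loop contains a rejecting loop. Let $u$ lead to a state $q$ of the rejecting loop. Let $x$ and $y$ be closed walks at $q$ that cover exactly the rejecting and the accepting loop, respectively. The word $u$ followed by an infinite concatenation of blocks $x$ and $y$ is accepted exactly when $y$ occurs infinitely often.

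In Proposition 3, label $g$ with $y$ and all other states with $x$. Add a new initial state that leads through $[ux]$ to $h$. The number of states grows by a factor that depends only on $\varphi$, so we may take $k^4=\Omega(n)$. The chain then has length $\Omega((m-1)n^2)=\Omega(mn^2)$. ∎
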